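# PROBABILITIES OF CONVEX SETS IN SAMPLING WITH AND WITHOUT REPLACEMENT

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $S$ and $T$ be the sums of samples of size $n$ taken without and with replacement from a population of $N$ vectors. Hoeffding proved that $Ef(S)\le Ef(T)$ for convex $f$. We ask how much of this comparison survives for the probability of a convex set $K$ when the dimension is unrestricted. It is shown that
$$\Pr\{S\in K\}\ge(\Pr\{T\in K\})^2-12\sqrt{n/N}.$$
If $n/N\to0$ and $n^2/N\to\infty$, examples show that the square is best possible up to a factor of at most 8. In the same range, for each fixed $0<\alpha\le0.9$, there are eventually a population and a norm for which $\|T-ET\|>1$ has probability at most $\alpha$, while $\|S-ES\|>1$ has probability at least $1.04\alpha$. For $2\le n<N/2$, the largest possible value of $\Pr\{T\in K\}-\Pr\{S\in K\}$ has the exact order $\min(1,n^2/N)$.

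## 1. Introduction.

Consider a population of units $1,\dots,N$ with values $c_1,\dots,c_N$ in a real vector space. Let $\xi_i$ and $\eta_i$ be the numbers of times that unit $i$ occurs in random samples of size $n\le N$ without and with replacement, respectively. Put

$$S=\sum_i\xi_ic_i,\qquad T=\sum_i\eta_ic_i,\qquad p=n/N. \tag{1.1}$$

Theorem 4 of Hoeffding [9] states that

$$Ef(S)\le Ef(T) \tag{1.2}$$

for every continuous convex $f$. It was stated for real values, but it holds in every dimension; see Gross and Nesme [8]. Thus any bound for $T$ that is derived from a convex function also holds for $S$.

It is natural to ask whether the probabilities themselves can be compared. Is $S$ at least as likely as $T$ to fall in a convex set $K$, apart from an error that vanishes with the sampling fraction $p$? If it were, a critical value for $\|T-ET\|$ could be used for $\|S-ES\|$ with any norm, however it had been computed.

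Several known results point in this direction. For a population of zeros and ones, Uhlmann [17] showed that the tails of $S$ lie below those of $T$ outside a short interval around the mean. If the population has only $r$ different values, the probabilities of any set under the two schemes differ by $O(rp)$ (Diaconis and Freedman [4]). Kallenberg [10] proved limit theorems expressing the equivalence of the schemes for small $p$. For arbitrary populations there is the bound

$$|\Pr\{S\in K\}-\Pr\{T\in K\}|\le\frac{n(n-1)}{2N} \tag{1.3}$$

(Freedman [6]), which is useful only when repetitions are unlikely.

Other work improves exponential bounds for $S$ [15], [2], or treats unequal selection probabilities [3], suprema [14] and U statistics [1]. It compares convex functionals or bounds tails, but does not compare the two probabilities of a given convex set.

We show that the answer to the question is negative, and we find the order of the best inequality that can take its place. Convexity gives no improvement on the order of (1.3), even in the direction favoured by (1.2). What survives when $p$ is small is a comparison with the *square* of $\Pr\{T\in K\}$.

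Both halves of the result have simple sources. A unit drawn twice takes the place of a unit that a sample without replacement would have contained. Interchanging the two gives a second sum $T'$, and $S$ is nearly the midpoint of $T$ and $T'$. This produces the square. In the examples, some sets of about $1/p$ units are marked at random. One marked set inside the sample gives $T$ a substantial chance of entering $K$, but $S$ needs two.

The coupling is the one underlying Hoeffding's proof, made explicit by Luh and Pippenger [12]. The division into batches in Lemma 3 follows an idea of Peres [13]. The marked sets resemble Talagrand's random monotone functions [16].

Section 2 contains the results and section 3 their proofs. Section 4 reduces the dimension of the examples.

We write $N^{(b)}=N(N-1)\cdots(N-b+1)$, and we need two standard inequalities. First, if $a_1,\dots,a_t\ge a>0$ are given independent fair signs and $I$ is a half-open interval of length $2a$, then

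$$\Pr\Big\{\sum\pm a_l\in I\Big\}\le\binom{t}{\lfloor t/2\rfloor}2^{-t}\le(t+1)^{-1/2}. \tag{1.4}$$

This is Erdős's application of Sperner's theorem [5]. Second, if $\nu=(\nu_B)$ is a finite family of independent Poisson variables of mean $\theta$ and $F$ is bounded, then

$$\operatorname{var}F(\nu)\le\theta\sum_BE\,[F(\nu+e_B)-F(\nu)]^2, \tag{1.5}$$

where $e_B$ is the unit vector in coordinate $B$. This is the Poincaré inequality for the Poisson distribution ([11], Chapter 18).

## 2. Samples from a population of vectors.

We begin with the inequality that holds in all dimensions.

**Theorem 1.** *For $1\le n\le N$, every population and every convex set $K$,*

$$(1-12\sqrt p)\,\Pr\{S\notin K\}\le1-(\Pr\{T\in K\})^2. \tag{2.1}$$

Two consequences are

$$\Pr\{S\in K\}\ge(\Pr\{T\in K\})^2-12\sqrt p, \tag{2.2}$$

$$(1-12\sqrt p)\,\Pr\{S\notin K\}\le2\Pr\{T\notin K\}. \tag{2.3}$$

Inequality (2.1) can also be put in the form of (1.2). Suppose that $f\ge0$ and that the sets $\{f\le t\}$ are convex. Integration over $t$ gives

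$$(1-12\sqrt p)\,Ef(S)\le E\max\{f(T),f(T^*)\},$$

where $T^*$ is an independent copy of $T$.

Some error term is needed in (2.2). For instance, let $n\ge2$, let one unit have value 1 and the others 0, and take $K=[2,\infty)$.

The next theorem shows that the square, unlike the error term, does not disappear as $p\to0$.

**Theorem 2.** *Let $n$ and $N$ vary so that*

$$n/N\to0,\qquad n^2/N\to\infty, \tag{2.4}$$

*and let the population consist of the unit coordinate vectors of $R^N$. For fixed $\lambda>0$ and $0<\beta\le1$ there are norms, depending on $n$ and $N$, such that*

$$\limsup\Pr\{\|T-ET\|>1\}\le\beta\,(1+\lambda/4)\,e^{-\lambda/2}, \tag{2.5}$$

$$\liminf\Pr\{\|S-ES\|>1\}\ge\beta\,(1+\lambda)\,e^{-\lambda}. \tag{2.6}$$

**Corollary.** *Assume (2.4) and take the population of Theorem 2.*

*(i) For fixed $0<a\le1/3$ there are convex sets $K$, symmetric about $ES=ET$, with*

$$\Pr\{T\in K\}\ge a-o(1),\qquad\Pr\{S\in K\}\le8a^2+o(1).$$

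*(ii) For fixed $0<\alpha\le0.9$ there are norms for which, eventually,*

$$\Pr\{\|T-ET\|>1\}\le\alpha,\qquad\Pr\{\|S-ES\|>1\}\ge1.04\,\alpha.$$

By (i), no inequality of the form $\Pr\{S\in K\}\ge c\,(\Pr\{T\in K\})^\gamma-o(1)$, with $c>0$ and $\gamma<2$, holds for all populations and convex sets in the range (2.4). By (ii), a critical value that is valid with replacement need not be even asymptotically valid without replacement. This occurs although (1.2) shows that every moment of $\|S-ES\|$ of order at least one is bounded by the corresponding moment for $T$.

To locate the sample size at which the effect begins, put

$$\Delta(n,N)=\sup\,[\Pr\{T\in K\}-\Pr\{S\in K\}],$$

where the supremum is over all populations of $N$ vectors and all convex sets.

**Theorem 3.** *If $2\le n<N/2$, then*

$$\frac1{3200}\min\Big(1,\frac{n^2}N\Big)\le\Delta(n,N)\le\min\Big(1,\frac{n^2}{2N}\Big). \tag{2.7}$$

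*The lower bound holds even if $K$ is required to be symmetric about the mean.*

Thus, for $2\le n<N/2$, the comparison proposed in section 1 holds with a uniformly vanishing error if and only if $n^2/N\to0$.

The exponent 2 and the order in (2.7) are exact, but the best numerical constants are not determined here. In the range (2.4), the coefficient of the square for small probabilities lies between 1 and 8, and the factor needed in (2.3) lies between 1.04 and 2.

## 3. Proofs.

### 3a. Two reflected samples.

In proving Theorem 1 we may assume that $p<1/144$. Then $\rho=n/(N-n)<1/143$.

A sample with replacement divides the positions $1,\dots,n$ into groups, two positions being in the same group if they yield the same unit. Call this partition $\Pi$. A given partition with $b$ groups has probability $N^{(b)}/N^n$. Let $Z_m$ be the number of groups of size $m$, and list the members of a group $g$ as $g_1<g_2<\cdots$.

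Let $X_1,\dots,X_n$ be units drawn without replacement, independently of $\Pi$. In a sample with replacement, the units belonging to the groups are, given $\Pi$, a sample without replacement. We may therefore take

$$S=\sum_{s=1}^nc_{X_s},\qquad T=\sum_{g\in\Pi}|g|\,c_{X_{g_1}}. \tag{3.1}$$

Define $T'$ in the same way as $T$, but with $g_2$ in place of $g_1$ in every group of size two.

**Lemma 1.** *If $a=\Pr\{T\in K\}$, then*

$$1-\Pr\{T\in K,\ T'\in K\}\le(1+\rho/4)(1-a^2).$$

Condition on $\Pi$ and on the units $X_{g_1}$ with $|g|\ne2$. Let $\tilde a$ be the conditional probability that $T\in K$, and write $k=Z_2$.

Suppose that $k\ge1$. At least $N-n+2k$ units remain. The sums $T$ and $T'$ are the same function of two disjoint random $k$-subsets of these units. Extend the two subsets to a random sequence of as many disjoint $k$-subsets as possible. Their number $r$ satisfies $r-1\ge(N-n)/k\ge2/\rho$.

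The $r$ corresponding indicators of $K$ are exchangeable, and their sum has nonnegative variance. Hence the covariance of any two is at least $-\tilde a(1-\tilde a)/(r-1)$. The conditional probability that $T,T'\in K$ is therefore at least

$$\tilde a^2-\tfrac12\rho\,\tilde a(1-\tilde a).$$

This also holds for $k=0$, when $T=T'$. The expression is convex in $\tilde a$, so its mean is at least $a^2-\frac12\rho a(1-a)$. The lemma follows because $a(1-a)\le\frac12(1-a^2)$.

The next two lemmas control the groups of size greater than two.

**Lemma 2.** *For $m\ge3$,*

$$E\,\frac{Z_m}{Z_2+1}\le\frac{2\rho^{m-2}}{m!}.$$

Choose a partition, one of its groups of size $m$, and a pair inside that group. Break the group into this pair and $m-2$ single positions. The probability of the new partition is at least $(N-n)^{m-2}$ times that of the old one, and it has $Z_2'=Z_2+1$ pairs. A given new partition arises from at most $Z_2'\,n^{m-2}/(m-2)!$ choices. Summing over all choices with weight $1/Z_2'$, we obtain

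$$\binom m2E\,\frac{Z_m}{Z_2+1}\le\frac{\rho^{m-2}}{(m-2)!},$$

as required.

**Lemma 3.** *Let $z_1,\dots,z_n$ be exchangeable real random variables, independent of $\Pi$. Put*

$$L=\sum_{|g|=2}(z_{g_1}-z_{g_2}),\qquad R=\sum_{|g|\ge3}\ \sum_{s=2}^{|g|}(z_{g_1}-z_{g_s}).$$

*If $\rho<1/143$, then $\Pr\{|L|<|R|\}\le11.5\sqrt\rho$.*

For $m\ge3$ and $2\le s\le m$, let

$$R_{m,s}=\sum_{|g|=m}(z_{g_1}-z_{g_s}),\qquad w_m=(m-1)2^{m-2}.$$

Since $\sum_{m\ge3}(m-1)/w_m=1$, the event $|L|<|R|$ implies that $|L|<w_m|R_{m,s}|$ for some $m$ and $s$.

Fix $m$ and $s$, and condition on $\Pi$. If $Z_m=0$, the last event is empty. Otherwise form $r=\lfloor Z_2/Z_m\rfloor$ disjoint batches, each consisting of $Z_m$ groups of size two. Write

$$L=\zeta_1+\dots+\zeta_r+\zeta^*,\qquad\zeta_0=R_{m,s},$$

where $\zeta_l$ is the contribution of batch $l$ and $\zeta^*$ that of the remaining pairs.

The variables $\zeta_0,\dots,\zeta_r$ are sums of equally many differences on disjoint positions, so they are exchangeable. Interchanging the two positions in every difference of one of these sums changes its sign and nothing else. Given their absolute values and $\zeta^*$, their signs are therefore independent and fair.

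Rank $|\zeta_0|,\dots,|\zeta_r|$, breaking ties at random. The number $t$ ranked above $|\zeta_0|$ is uniform on $0,\dots,r$. The event in question is empty when $\zeta_0=0$. Otherwise it confines $L$ to a union of $w_m$ half-open intervals of length $2|\zeta_0|$. Apply (1.4) to the signs of the $t$ larger terms, with everything else fixed. This gives

$$\Pr\{|L|<w_m|R_{m,s}|\mid\Pi\}\le\frac{w_m}{r+1}\sum_{t=0}^r\frac1{\sqrt{t+1}}\le\frac{2w_m}{\sqrt{r+1}}\le2w_m\sqrt{\frac{Z_m}{Z_2+1}}.$$

By Lemma 2 and Jensen's inequality,

$$\Pr\{|L|<|R|\}\le\sum_{m\ge3}(m-1)^2\,2^{m-1}\sqrt{\frac{2\rho^{m-2}}{m!}}.$$

The first term is $16\sqrt{\rho/3}<9.24\sqrt\rho$. The ratio of successive terms is at most $\frac94\sqrt\rho<0.19$. Summing the geometric series proves the lemma.

To finish the proof of Theorem 1, condition on the unordered set $\{X_1,\dots,X_n\}$. This determines $S$. Suppose that $S\notin K$. The possible values of $T$ and $T'$ that lie in $K$ form a finite set whose convex hull does not contain $S$. Hence some linear functional $\ell$ is strictly smaller at all these points than at $S$.

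The variables $z_s=\ell(c_{X_s})$ are conditionally exchangeable and independent of $\Pi$, and

$$\ell(T-S)=R+L,\qquad\ell(T'-S)=R-L.$$

If $T$ and $T'$ both lie in $K$, both numbers are negative, so $|L|<|R|$. Lemmas 3 and 1 now give

$$(1-11.5\sqrt\rho)\Pr\{S\notin K\}\le1-\Pr\{T\in K,\ T'\in K\}\le(1+\rho/4)(1-a^2).$$

Since $11.5\sqrt\rho+\rho/4\le12\sqrt p$, division by $1+\rho/4$ yields (2.1).

### 3b. Marked sets.

A *count vector* is a vector $y$ of $N$ nonnegative integers with sum $n$. Its *support* is $\{i:y_i>0\}$, and we write $y(B)=\sum_{i\in B}y_i$. For the population of coordinate vectors, $S=\xi$ and $T=\eta$ are count vectors with mean $\mu=(p,\dots,p)$.

Let $\mathcal Y$ be a set of count vectors, and let $\mathcal X$ be a set of count vectors with entries 0 and 1. Call the pair $(\mathcal X,\mathcal Y)$ *separated* if no member of $\mathcal X$ is a convex combination of members of $\mathcal Y$. All weights in a convex combination will be taken positive.

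**Lemma 4.** *If $n<N/2$ and $(\mathcal X,\mathcal Y)$ is separated, there is a norm on $R^N$ with $\|y-\mu\|\le1$ for $y\in\mathcal Y$ and $\|x-\mu\|>1$ for $x\in\mathcal X$.*

Let $K_0$ be the convex hull of $\mu$, the points $y\in\mathcal Y$, and their reflections $2\mu-y$. Take $x\in\mathcal X$, with support $J$. The sum of the coordinates in $J$ equals $n$ at $x$ and is at most $n$ on $\mathcal Y$. At $\mu$ and at the reflected points it is at most $2pn<n$. A convex combination equal to $x$ could therefore use only points of $\mathcal Y$, and so $x\notin K_0$.

The set $K_0$ is compact and symmetric about $\mu$. A sufficiently small closed neighbourhood of it still avoids the finite set $\mathcal X$. This neighbourhood is the unit ball, centred at $\mu$, of the required norm.

We next construct a random separated pair. Fix an integer $1\le j\le n$ and a number $\lambda>0$. Independently for every $j$-subset $B$ of the units, place on $B$ a Poisson number of *marks*, with mean

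$$\theta=\lambda\Big/\binom nj.$$

The marks are independent of the samples. A count vector *carries* the marks on all $j$-subsets of its support. Define the two sets as follows.

- $\mathcal X$ consists of the count vectors with entries 0 and 1 that carry at most one mark.
- $\mathcal Y$ consists of the count vectors $y$ that carry at least two marks, together with those that carry exactly one mark, on a set $B$ with $y(B)>j$.

For the sample with replacement, let $D$ be the number of units that occur and $D_1$ the number that occur exactly once. Put

$$U=\binom Dj\Big/\binom nj,\qquad V=\binom{D_1}j\Big/\binom nj,$$

so that $0\le V\le U\le1$.

**Lemma 5.** *The pair $(\mathcal X,\mathcal Y)$ is separated for every placement of the marks. Averaging over the marks,*

$$\Pr\{\xi\in\mathcal X\mid\xi\}=(1+\lambda)e^{-\lambda},\qquad\Pr\{\eta\notin\mathcal Y\mid\eta\}=(1+\lambda V)e^{-\lambda U}. \tag{3.2}$$

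Suppose that $x\in\mathcal X$ is a convex combination of points $y\in\mathcal Y$. Since the entries are nonnegative, each such $y$ has its support inside that of $x$. Each carries at least one mark, while $x$ carries at most one. Thus they all carry exactly the same mark, on a set $B$, and all have $y(B)>j$. This contradicts $x(B)=j$.

The numbers of marks carried by $\xi$ and $\eta$ are conditionally Poisson with means $\lambda$ and $\lambda U$. The vector $\eta$ lies outside $\mathcal Y$ exactly when it carries no mark, or just one mark on a set of units that each occur once. These events have conditional probabilities $e^{-\lambda U}$ and $\lambda Ve^{-\lambda U}$. This proves (3.2).

### 3c. Proof of Theorem 2 and the Corollary.

Put

$$j=\lceil(2\ln2)/p\rceil,\qquad k=n^2/(2N).$$

By (2.4), $k\to\infty$, $k/n\to0$, $j/n\to0$ and $jk/n\to\ln2$.

Let $Q_2$ and $Q_3$ count the pairs and the triples of draws that yield the same unit. The indicators making up $Q_2$ are pairwise independent, so $\operatorname{var}Q_2\le EQ_2\sim k$. Also $EQ_3\le n^3/(6N^2)=o(k)$. Since

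$$Q_2-3Q_3\le Z_2\le Q_2,\qquad\sum_{m\ge3}mZ_m\le3Q_3,$$

it follows that

$$(n-D)/k\to1,\qquad(n-D_1)/k\to2\quad\text{in probability}. \tag{3.3}$$

For $j=o(M)$ and $\delta=o(M)$ we have

$$\binom{M+\delta}j\Big/\binom Mj=\prod_{l=0}^{j-1}\Big(1+\frac\delta{M-l}\Big)=\exp\Big\{(1+o(1))\frac{j\delta}M\Big\}. \tag{3.4}$$

Hence $U\to\frac12$ and $V\to\frac14$ in probability.

To introduce the factor $\beta$, let $\iota(y)$ be the smallest unit in the support of $y$. Put $b=\lfloor-\ln(1-\beta)/p\rfloor$ if $\beta<1$, and $b=N$ if $\beta=1$. Under both schemes, $\Pr\{\iota\le b\}\to\beta$. Define

$$\mathcal X^*=\{x\in\mathcal X:\iota(x)\le b\},\qquad\mathcal Y^*=\{y:\iota(y)>b\}\cup\{y\in\mathcal Y:y_{\iota(y)}=1\}.$$

This pair is also separated. Indeed, suppose that $x\in\mathcal X^*$ is a convex combination of points $y\in\mathcal Y^*$, and put $i=\iota(x)$. Every such $y$ vanishes before coordinate $i$. If $y_i>0$, then $\iota(y)=i\le b$, so $y_i=1$ and $y\in\mathcal Y$. Since the weighted mean of the $y_i$ is $x_i=1$, none of them is zero. All the points therefore belong to $\mathcal Y$, contrary to Lemma 5.

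The requirement $y_{\iota(y)}=1$ costs little, because

$$\Pr\{\eta_{\iota(\eta)}\ge2\}\le\binom n2\frac1{N^2}\sum_{i=1}^N\Big(1-\frac{i-1}N\Big)^{n-2}\le\binom n2\frac1{N^2}\Big(1+\frac N{n-1}\Big)\le p. \tag{3.5}$$

It remains to fix the marks. Consider the following functions of them:

$$F=\Pr\{\iota(\xi)\le b,\ \xi\in\mathcal X\mid\text{marks}\},\qquad G=\Pr\{\iota(\eta)\le b,\ \eta\notin\mathcal Y\mid\text{marks}\}.$$

By (3.2) and bounded convergence,

$$EF\to\beta(1+\lambda)e^{-\lambda},\qquad EG\to\beta(1+\lambda/4)e^{-\lambda/2}. \tag{3.6}$$

Under either scheme, a given $j$-set lies in the support of the sample with probability at most $p^j$. An additional mark thus changes $F$ and $G$ by at most $p^j$. By (1.5), once $j\le n/2$, their variances are at most

$$\theta\binom Njp^{2j}\le\lambda\Big(\frac N{n-j}\Big)^jp^{2j}\le\lambda(2p)^j\to0. \tag{3.7}$$

We can therefore choose the marks so that $F$ and $G$ themselves have the limits in (3.6). Apply Lemma 4 to $(\mathcal X^*,\mathcal Y^*)$. The resulting norm satisfies

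$$\Pr\{\|S-\mu\|>1\}\ge F,\qquad\Pr\{\|T-\mu\|>1\}\le G+p,$$

where the second inequality uses (3.5). This proves Theorem 2.

For the Corollary, write $g(\lambda)=(1+\lambda)e^{-\lambda}$ and $h(\lambda)=(1+\lambda/4)e^{-\lambda/2}$.

In part (i) take $\beta=1$. Since $h(0)=1$ and $1-h(2)>1/3$, we can choose $\lambda\in(0,2)$ with $1-h(\lambda)=a$. We have

$$-h'(t)=\tfrac14(1+t/2)e^{-t/2}\ge\tfrac14(1-t^2/8),$$

so $a\ge\frac\lambda4(1-\lambda^2/24)$. Therefore

$$1-g(\lambda)=\int_0^\lambda te^{-t}\,dt\le\frac{\lambda^2}2\Big(1-\frac{2\lambda}3+\frac{\lambda^2}4\Big)\le\frac{\lambda^2}2\Big(1-\frac{\lambda^2}{12}\Big)\le8a^2.$$

In part (ii) take $\lambda=1/3$. Then $h>0.917$ and $g/h=\frac{16}{13}e^{-1/6}>1.0418$. The choice $\beta=\alpha/(1.001\,h)$ gives both assertions.

### 3d. Proof of Theorem 3.

The upper bound follows from (1.3). For the lower bound, use the construction of section 3b with

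$$j=\Big\lfloor\min\Big(\frac n2,\frac N{2n}\Big)\Big\rfloor\ge1,\qquad\tau=\frac{jn}N.$$

Then $\frac14\min(1,n^2/N)\le\tau\le\frac12$. Counting the $j$-sets whose units all occur exactly once gives

$$EV=\frac{N^{(j)}}{N^j}\Big(1-\frac jN\Big)^{n-j}\ge\Big(1-\frac jN\Big)^n\ge1-\tau.$$

In particular, $E(1-U)\le\tau$. Counting the $j$-sets in which one unit occurs twice and the others once gives

$$E(U-V)\ge\frac{j(n-j)}{2(N-j)}\,EV\ge\frac\tau8.$$

For $0<\lambda\le1$, the inequality $e^t\le1+t+t^2$ on $[0,1]$ implies

$$(1+\lambda V)e^{\lambda(1-U)}\le1+\lambda V+\lambda(1-U)+3\lambda^2(1-U).$$

By (3.2), the average over the marks of $\Pr\{\xi\in\mathcal X\}-\Pr\{\eta\notin\mathcal Y\}$ is therefore at least

$$e^{-\lambda}\,[\lambda E(U-V)-3\lambda^2E(1-U)]\ge e^{-\lambda}\Big(\frac\lambda8-3\lambda^2\Big)\tau.$$

At $\lambda=1/48$ this exceeds $\tau/800$. Choose marks for which the difference is at least its average, and let $K$ be the ball furnished by Lemma 4. Then $\Pr\{T\in K\}-\Pr\{S\in K\}\ge\tau/800$, which proves (2.7).

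## 4. Populations of smaller dimension.

The examples above lie in $R^N$. If $K$ is not required to be symmetric, the dimension need only be large in terms of the sampling fraction.

**Theorem 4.** *Assume (2.4), and fix $\lambda>0$ and $0<\beta\le1$. Let $d=d(n,N)$ be integers such that either $d>2n$ throughout or $dp^2\to\infty$. Then there are populations in $R^d$ and convex sets $K$ for which (2.5) and (2.6) hold for the events $T\notin K$ and $S\notin K$, respectively.*

*Moreover, for all $2\le n<N/2$, the lower bound in (2.7) is achieved by a population and a convex set in $R^{2n+1}$.*

The proof uses the moment curve, as in the theory of neighborly polytopes [7]. For $N_0\le N$, let $A=\{1,\dots,N_0\}$ and put

$$c_i=(1,i,\dots,i^{d-1})\quad(i\in A),\qquad c_i=0\quad(i\notin A). \tag{4.1}$$

**Lemma 6.** *Let $x$ have entries 0 and 1, with $2x(A)<d$, and let $z$ have nonnegative real entries. If $\sum z_ic_i=\sum x_ic_i$, then $z_i=x_i$ for all $i\in A$.*

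The hypothesis says that $\sum_{i\in A}z_iP(i)=\sum_{i\in A}x_iP(i)$ for every polynomial $P$ of degree less than $d$. Let $J=\{i\in A:x_i=1\}$. The choice $P(t)=\prod_{i\in J}(t-i)^2$ shows that $z$ vanishes on $A\setminus J$. The Lagrange interpolation polynomials for $J$ then give $z_i=1$ on $J$.

If $d>2n$, take $N_0=N$. For any separated pair $(\mathcal X,\mathcal Y)$, let $K$ be the convex hull of the sums $\sum y_ic_i$ with $y\in\mathcal Y$. By Lemma 6, $K$ contains no sum $\sum x_ic_i$ with $x\in\mathcal X$. Using this in place of Lemma 4 in sections 3c and 3d proves the first case of Theorem 4 and its last assertion.

For the second case we may assume that $d\le2n$ and $dp^2\to\infty$. Put

$$N_0=\lfloor d/(3p)\rfloor,\qquad n_0=\lfloor pN_0\rfloor\sim d/3,$$

and keep $j=\lceil(2\ln2)/p\rceil$. Then $j^2/n_0\to0$.

Repeat section 3c with the following changes. Place marks only on the $j$-subsets of $A$, with mean $\theta=\lambda/\binom{n_0}j$. Count only units of $A$ in $D$ and $D_1$, and use $\binom{n_0}j$ as the denominator of $U$ and $V$. If $\beta=1$, take $b=N_0$.

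Eventually $b\le N_0$, and the proof that $(\mathcal X^*,\mathcal Y^*)$ is separated then uses only the coordinates in $A$. Let $K$ be the convex hull of the sums belonging to $\mathcal Y^*$. By Lemma 6, $S\notin K$ whenever $\xi\in\mathcal X^*$ and $2\xi(A)<d$.

Both $\xi(A)$ and $\eta(A)$ have mean $pN_0$ and variance at most $pN_0$. They therefore equal $n_0+O(\sqrt{n_0})$ in probability, and $\Pr\{2\xi(A)<d\}\to1$. By (3.4), the conditional mean number of marks carried by $\xi$ tends to $\lambda$ in probability.

Given $\eta(A)$, the draws that fall in $A$ form a sample with replacement from $A$. Hence (3.3) holds with $\eta(A)$ in place of $n$ and $k_0=n_0p/2\to\infty$ in place of $k$. Since $jk_0/n_0\to\ln2$ and $j/\sqrt{n_0}\to0$, formula (3.4) again gives $U\to\frac12$ and $V\to\frac14$.

Thus (3.6) remains valid. Inequality (3.5) is unchanged, and (3.7) holds with $N_0,n_0$ in place of $N,n$, because eventually $N_0/(n_0-j)\le2/p$. Fixing the marks as before proves Theorem 4.
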